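\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\DontPrintSemicolon
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Packing under Pressure Constraints\\ in Meshed Gas Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study welfare maximization in gas networks of arbitrary topology, with one entry and a pressure bound at every node. Its approximability turns out to be governed by the ratio $\Delta$ between the highest and the lowest value per unit of gas. We give a deterministic strategyproof mechanism that loses a factor $O(\log\Delta)$ and exceeds the pressure budget by a factor $1+\eps$. For divisible requests, we lose only $O(\sqrt{\log\Delta})$ and respect the budget. Both exponents are optimal unless $\mathsf{P}=\NP$. For unbounded $\Delta$, even the divisible problem is $\NP$-hard to approximate within a polynomial factor. The lower bounds hold for every superlinear power law and need no valves or compressors. They rest on the fact that plain pipes can compute the majority function to any precision. In contrast, linear networks and tree-shaped gas networks admit constant factors.
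\end{abstract}

\section{Introduction}

We study the problem of choosing the most valuable set of customers that a pipe network can supply. The network is a connected undirected graph $G=(V,E)$, possibly with parallel edges, with an entry $s\in V$. Every pipe $e$ has a rational \emph{conductance} $\kappa_e>0$ and a \emph{resistance} $\beta_e:=\kappa_e^{-r}$, where $r\ge1$ is a fixed rational number. The flow $f_e$ from $v$ to $w$ in a pipe $e=\{v,w\}$ is tied to node potentials $\pi$ by
\begin{equation}\label{eq:law}
\beta_e f_e|f_e|^{r-1}=\pi_v-\pi_w .
\end{equation}
There are $n$ requests $(t_j,q_j,p_j)$, $j\in[n]:=\{1,\dots,n\}$, each with an exit $t_j\ne s$, a rational quantity $q_j>0$, and a rational profit $p_j>0$. If $q_jx_j$ units are sent from $s$ to $t_j$ for every $j$, then flow conservation and \eqref{eq:law} determine the \emph{drop} $u_x(v):=\pi_s-\pi_v$ at every node. Given a rational budget $c>0$, the problem is to
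\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\text{maximize}\qquad& p^\top x\\
\text{subject to}\qquad& u_x(v)\le c\quad\text{for all }v\in V,\\
&x\in\{0,1\}^n .
\end{aligned}
\end{equation}
We write $(D)$ for the \emph{divisible} version, in which $x\in[0,1]^n$. The \emph{unit value} of request $j$ is $p_j/q_j$, and the \emph{spread} $\Delta$ is the largest unit value divided by the smallest.

A \emph{$(\rho,\gamma)$-approximation algorithm} runs in polynomial time and returns a vector $x$ with $u_x\le\gamma c$ whose profit is at least $\rho$ times the optimum for budget $c$. For $\gamma=1$ we speak of a $\rho$-approximation algorithm. For \eqref{P}, some tolerance $\gamma>1$ is unavoidable: with $\gamma=1$, the problem contains the independent set problem already for $\Delta=1$; see Proposition~\ref{prop:exact}.

The first example below explains where the problem comes from. The second indicates why cycles make it difficult.

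\begin{example}[Gas supply networks]
For $r=2$, \eqref{eq:law} is the Weymouth equation, and $\pi_v$ is the squared pressure at $v$. Entries that are all held at the maximal pressure can be merged into the node $s$. Klimm, Pfetsch, Raber, and Skutella~\cite{KPRS} pose the welfare maximization problem for gas networks and treat a pipeline in which all gas moves in one direction. There the pressure bound is one convex quadratic constraint, and they obtain the ratio $(\sqrt5-1)/2$. In a network with cycles, the routes and even the directions of the flow depend on $x$, and the constraint is neither quadratic nor convex.
\end{example}

\begin{example}[A junction takes a vote]\label{ex:vote}
Join a node without demand by three identical pipes to nodes with drops $1,0,0$. For $r=1$ its drop is $1/3$, but for $r=2$ it is $1/5$. If the neighbors have drops $1,1,0$, the values are $2/3$ and $4/5$. A junction of gas pipes thus leans towards the majority of its neighbors.
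\end{example}

\subsection{Our Results}

In Section~\ref{sec:greedy} we give, for every $\eps\in(0,1]$ and $\gamma\ge1+\eps$, a deterministic $(\rho,\gamma)$-approximation algorithm for \eqref{P} with
\[
\rho=\Omega\Bigl(\eps^{r+2}\,\frac{\gamma}{\gamma+\log\Delta}\Bigr);
\]
see Theorem~\ref{thm:greedy}. The ratio does not depend on the network. It is constant when profits are proportional to quantities, as in the computational study of~\cite{KPRS}. For $(D)$ we obtain the ratio $\Omega((1+\log\Delta)^{-1/r})$ without any violation, also for several entries with limited supplies; see Theorem~\ref{thm:div}. In Section~\ref{sec:mono} we show that the guarantee for $\gamma=1+\eps$ can be attained by a deterministic strategyproof mechanism; see Theorem~\ref{thm:mono}. In Section~\ref{sec:easy} we remove the dependence on $\Delta$ for linear networks and for gas networks that are trees; see Theorem~\ref{thm:easy}.

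Our main result is that these bounds are essentially optimal for every $r>1$. In Section~\ref{sec:compute} we amplify the bias of Example~\ref{ex:vote} until pipes evaluate Boolean formulas. In Section~\ref{sec:hard} we deduce that, for all large constant spreads, it is $\NP$-hard to achieve the ratio $\gamma(\log\Delta)^{-1+\eps}$ for \eqref{P} or the ratio $(\log\Delta)^{-1/r+\eps}$ for $(D)$; see Theorem~\ref{thm:hard}. This determines the trade-off between welfare and pressure up to a factor $(\log\Delta)^{o(1)}$. For unbounded spread, the ratios $\gamma n^{-1/2+\eps}$ and $n^{-1/(2r)+\eps}$ are $\NP$-hard to achieve; see Theorem~\ref{thm:poly}.

The lower bounds also apply if every request names its own entry. The algorithms cannot be extended that far. Already on a single pipe with requests in both directions and a tiny budget, finding a non-empty feasible set amounts to solving a subset sum problem.

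\subsection{Related Work}

Besides the result mentioned above, Klimm et al.~\cite{KPRS} give a greedy algorithm, a strategyproof mechanism, and a randomized algorithm for constantly many convex quadratic constraints. They also prove hardness of the ratio $91/92+\eps$ for a general convex quadratic constraint. Nguyen et al.~\cite{NEKK} extend their rounding method to submodular quadratic objectives. These algorithms require a convex constraint.

On general graphs, the flow for fixed demands solves a convex program~\cite{Collins}, and the potentials depend monotonically on the demands~\cite{VMC}. Misra et al.~\cite{MVC} approach divisible throughput maximization through a biconvex formulation and a mixed-integer relaxation. Gro\ss{} et al.~\cite{GPSSS} show that maximum flows between two terminals can be computed efficiently, and that the problem becomes $\NP$-hard when pipes can be switched off. Th\"urauf~\cite{Thuerauf} proves that checking a booking is $\mathsf{coNP}$-hard. Problem $(D)$ is a compressor-free case of the optimal gas flow problem, whose feasible set is known to be star-shaped~\cite{MVZR}. We are not aware of an earlier approximation guarantee or inapproximability result for \eqref{P} or $(D)$ on general graphs.

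Several of our tools have precedents in other areas. Greedy selection followed by pruning is used for wireless capacity maximization~\cite{HM}. Lemma~\ref{lem:tail} is a discrete form of Stampacchia's truncation method~\cite{Stampacchia}. The mechanism adapts the ascending auctions of Babaioff et al.~\cite{BLP} and Christodoulou et al.~\cite{CGS}. That iterated nonlinear means are far from subadditive is known from nonlinear harmonic measure~\cite{KLW,LMW}. The proof of Lemma~\ref{lem:maj} is inspired by the description of contractive sets in $\ell_p$ by half-spaces that involve only two coordinates, due to Davis and Enflo~\cite{DE}. The three-way recursion in Lemma~\ref{lem:dnf} goes back to Baker and Pixley~\cite{BP}.

\section{Preliminaries}

Logarithms are binary, and hidden constants may depend on $r$. For $S\subseteq[n]$, we write $\chi_S$ for its characteristic vector, $u_S:=u_{\chi_S}$, and $p(S)$, $q(S)$ for its total profit and quantity. Unit vectors are denoted by $\chi_j$, and $S+j:=S\cup\{j\}$.

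Orient the edges arbitrarily. Let $\Phi(y):=\operatorname{sign}(y)|y|^{1/r}$. For $\psi\colon V\to\R$ and $e=(v,w)$, let $\nabla_e\psi:=\psi(w)-\psi(v)$, and define
\[
Q(\psi):=\sum_{e\in E}\kappa_e|\nabla_e\psi|^{1+1/r},\qquad
\inn_\psi(v):=\sum_{e=\{v,w\}\in E}\kappa_e\Phi\bigl(\psi(v)-\psi(w)\bigr).
\]
A vector $x\ge0$ creates the demands $b_v:=\sum_{j:t_j=v}q_jx_j$. The drop $u_x$ is characterized by $u_x(s)=0$ and $\inn_{u_x}(v)=b_v$ for all $v\ne s$. The \emph{physical flow} is $f_e=\kappa_e\Phi(\nabla_eu_x)$. Equivalently, $u_x$ is the unique maximizer of the strictly concave function
\begin{equation}\label{eq:var}
\psi\mapsto b^\top\psi-\tfrac{r}{r+1}Q(\psi)\qquad\text{subject to }\psi(s)=0 .
\end{equation}
The physical flow is acyclic. So for $x\in[0,1]^n$, no pipe carries more than $q([n])$, and $u_x$ lies in a box of polynomial encoding length. On this box, \eqref{eq:var} is strongly concave with a modulus of polynomial encoding length, since $1+1/r\le2$. Hence the ellipsoid method~\cite{GLS} computes $u_x$ to polynomially many digits in polynomial time.

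We first recall the comparison principle. Part (c) says that the pressure only has to be checked at the exits that are served.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[(a)] Let $u,u'\colon V\to\R$ with $u(s)\le u'(s)$. If $\inn_u(v)\le\inn_{u'}(v)$ whenever $u(v)>u'(v)$, then $u\le u'$.
\item[(b)] If $0\le x\le y$ and $\theta\ge0$, then $0\le u_x\le u_y$ and $u_{\theta x}=\theta^ru_x$.
\item[(c)] If $S'\subseteq S$, $C\ge0$, and $u_S(t_j)\le C$ for all $j\in S'$, then $u_{S'}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose that $A:=\{v:u(v)>u'(v)\}$ is non-empty, and sum $\inn_u-\inn_{u'}$ over $A$. Edges inside $A$ cancel, and every edge leaving $A$ contributes a positive amount. Such an edge exists because $s\notin A$, which is a contradiction. Part (b) follows from (a) and the homogeneity of $\Phi$. For (c), part (b) shows that $\inn_{u_{S'}}$ vanishes wherever $u_{S'}>C$. Now apply (a) with $u'\equiv C$.
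\qed\end{proof}

The \emph{energy} of a set $S$ is $\En(S):=\sum_{j\in S}q_ju_S(t_j)$. A \emph{flow for $S$} is any vector $f\in\R^E$ that meets the demands of $S$, whether or not it obeys \eqref{eq:law}. Let $\norm f:=(\sum_e\beta_e|f_e|^{r+1})^{1/(r+1)}$. If $f$ is a flow for $S$ and $\psi(s)=0$, then summation by parts and H\"older's inequality give
\begin{equation}\label{eq:holder}
\sum_{j\in S}q_j\psi(t_j)=\sum_{e\in E}f_e\nabla_e\psi\le\norm f\;Q(\psi)^{r/(r+1)} .
\end{equation}

\begin{lemma}\label{lem:energy}
\begin{enumerate}
\item[(a)] Every flow $f$ for $S$ satisfies $\En(S)\le\norm f^{r+1}$, with equality for the physical flow.
\item[(b)] If $S'\subseteq S$ and $j\notin S$, then $\En(S'+j)-\En(S')\le\En(S+j)-\En(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi=u_S$ in \eqref{eq:holder}. For the physical flow, the equation gives $\En(S)=Q(u_S)=\norm f^{r+1}$. For any other flow, the inequality then gives (a). In particular, the maximum of \eqref{eq:var} for the demands of $S$ is $\En(S)/(r+1)$. As a function of $b$, this maximum is convex, and its gradient is the unique maximizer. Therefore
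\[
\En(S+j)-\En(S)=(r+1)\,q_j\int_0^1u_{\chi_S+\theta\chi_j}(t_j)\,d\theta ,
\]
and (b) follows from Lemma~\ref{lem:comp}(b).
\qed\end{proof}

We call a set $O\subseteq[n]$ \emph{routable} if, for all $j\in O$ simultaneously, $q_j$ units can be distributed over $s$--$t_j$ paths so that every used path $P$ satisfies $\sum_{e\in P}\beta_e\ell_e^r\le c$. Here $\ell_e$ is the total amount on paths through $e$. Every feasible set is routable, as a path decomposition of its physical flow shows. Subsets of routable sets are routable.

\section{The Greedy Algorithm}\label{sec:greedy}

In this section we derive the approximation algorithms for \eqref{P} and $(D)$. The idea is to ignore the pressure bounds at first, and to accept a request whenever it adds little energy per unit of gas. Afterwards we discard the accepted requests whose drop is too large. Their share of the quantity decreases exponentially in $\gamma$. We can therefore afford to treat unit values within a factor $2^{\Omega(\gamma)}$ together.

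Fix rational numbers $\eps\in(0,1]$ and $\gamma\ge1+\eps$, and let
\[
\delta:=\eps/4,\qquad H:=\lceil2^{r+1}\rceil,\qquad k:=\max\bigl\{1,\lfloor(\gamma-1)/H\rfloor-1\bigr\}.
\]

\begin{algorithm}[tb]
$S\leftarrow\emptyset$\;
\ForEach{$j\in A$ in the given order}{
  \lIf{$\En(S+j)-\En(S)\le(1+\delta)\,c\,q_j$}{$S\leftarrow S+j$}
}
\textbf{return} $S':=\{j\in S: u_S(t_j)\le(\gamma-\delta)\,c\}$\;
\caption{$\textsc{Greedy}(A)$ for an ordered set $A$ of requests\label{alg:greedy}}
\end{algorithm}

In the two tests of Algorithm~\ref{alg:greedy}, the left-hand sides are replaced by lower estimates with errors at most $\delta cq_j$ and $\delta c$, respectively. The algorithm then runs in polynomial time. For its analysis, we measure drops in units of $c$, so that $c=1$.

An accepted request adds energy at most $(1+2\delta)q_j$, and a rejected one would have added more than $(1+\delta)q_j$. By Lemma~\ref{lem:energy}(b), the final set $S$ thus satisfies
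\begin{align}
\En(B)&\le(1+2\delta)\,q(B)\le2q(B)&&\text{for all }B\subseteq S,\label{eq:acc}\\
\En(S+j)-\En(S)&>(1+\delta)\,q_j&&\text{for all }j\in A\setminus S.\label{eq:rej}
\end{align}
Moreover, $u_{S'}\le\gamma$ by Lemma~\ref{lem:comp}(c), and $u_S(t_j)>\gamma-\delta\ge1+3\delta$ for all $j\in S\setminus S'$. It follows that $(1+3\delta)\,q(S\setminus S')\le\En(S)\le(1+2\delta)\,q(S)$, and hence
\begin{equation}\label{eq:markov}
q(S')\ge\tfrac{\delta}{2}\,q(S).
\end{equation}
The analysis rests on two lemmas. The first shows that $S$ is large.

\begin{lemma}\label{lem:large}
Every routable set $O\subseteq A$ satisfies $q(O)\le O(\eps^{-(r+1)})\,q(S)$.
\end{lemma}

\begin{proof}
Route $J:=O\setminus S$ as in the definition. Let $\ell_{je}\ge0$ be the load of request $j$ on $e$, and let $\ell_e:=\sum_{j\in J}\ell_{je}$. Summing the path bounds, weighted by the amounts on the paths, gives $\norm\ell^{r+1}\le q(J)$.

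Let $f$ be the physical flow of $S$. Adding the paths of $j$ to $f$ yields a flow for $S+j$. By \eqref{eq:rej} and Lemma~\ref{lem:energy}(a),
\begin{align*}
(1+\delta)\,q(J)&\le\sum_{e}\beta_e\sum_{j\in J}\bigl((|f_e|+\ell_{je})^{r+1}-|f_e|^{r+1}\bigr)\\
&\le\sum_e\beta_e(|f_e|+\ell_e)^{r+1}\le\bigl(\norm f+\norm\ell\bigr)^{r+1}.
\end{align*}
The second inequality holds because a convex function on $\R_{\ge0}$ that vanishes at $0$ is superadditive. Since $\norm f^{r+1}=\En(S)\le2q(S)$, taking roots and rearranging gives
\[
\bigl((1+\delta)^{1/(r+1)}-1\bigr)^{r+1}q(J)\le2q(S).
\]
The claim follows from $q(O)\le q(J)+q(S)$.
\qed\end{proof}

The second lemma shows that large drops are exponentially rare.

\begin{lemma}\label{lem:tail}
Let $m(y):=q(\{j\in S:u_S(t_j)>y\})$. Then $m(y+H)\le m(y)/2$ for all $y\ge0$.
\end{lemma}

\begin{proof}
Let $\psi:=\min\{\max\{u_S-y,0\},H\}$. On every edge, $\nabla_e\psi$ lies between $0$ and $\nabla_eu_S$. The equation in \eqref{eq:holder} therefore gives
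\[
Q(\psi)\le\sum_e\kappa_e\Phi(\nabla_eu_S)\nabla_e\psi=\sum_{j\in S}q_j\psi(t_j)\le H\,m(y).
\]
Now apply \eqref{eq:holder} to the set $B:=\{j\in S:u_S(t_j)>y+H\}$ and its own physical flow. Together with \eqref{eq:acc}, we obtain
\[
H\,m(y+H)\le\bigl(2\,m(y+H)\bigr)^{1/(r+1)}\bigl(H\,m(y)\bigr)^{r/(r+1)} .
\]
Thus $m(y+H)\le(2/H)^{1/r}m(y)\le m(y)/2$.
\qed\end{proof}

The complete algorithm partitions the requests into at most $1+(\log\Delta)/k$ classes, such that unit values within a class differ by a factor of at most $2^k$. It runs \textsc{Greedy} on each class in order of non-increasing unit value, and returns the most profitable result.

\begin{theorem}\label{thm:greedy}
This is a $(\rho,\gamma)$-approximation algorithm for \eqref{P} with $\rho=\Omega(\eps^{r+2}\gamma/(\gamma+\log\Delta))$. Its profit is in fact at least $\rho\,p(O)$ for every routable set $O$.
\end{theorem}

\begin{proof}
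Consider one class $A$. Lemma~\ref{lem:large} applies to every prefix $A'$ of $A$, so $q(S\cap A')\ge\Omega(\eps^{r+1})\,q(O\cap A')$. As the unit values are non-increasing, the profit of a subset of $A$ is a fixed non-negative combination of its quantities in the prefixes. Hence $p(S)\ge\Omega(\eps^{r+1})\,p(O\cap A)$.

If $\gamma<2H+1$, then $k=1$, and \eqref{eq:markov} gives $p(S')\ge\delta p(S)/4$. Otherwise $\gamma-\delta\ge(k+1)H$. Then Lemma~\ref{lem:tail} gives $q(S\setminus S')\le2^{-k-1}q(S)$, and so $p(S')\ge p(S)/2$.

In both cases $p(S')\ge\Omega(\eps^{r+2})\,p(O\cap A)$. Averaging over the classes and using $k=\Omega(\gamma)$ proves the theorem.
\qed\end{proof}

For divisible requests, an excess by a factor $\gamma$ can be repaired at the price of a factor $\gamma^{1/r}$. This also works for the variant of $(D)$ \emph{with supply limits}. There, the network has entries $s_i$ with limits $a_i>0$. A vector $x$ is feasible if its demands can be met by injections in $[0,a_i]$ such that any two potentials differ by at most $c$.

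\begin{theorem}\label{thm:div}
Problem $(D)$, with or without supply limits, has a $\rho$-approximation algorithm with $\rho=\Omega((1+\log\Delta)^{-1/r})$.
\end{theorem}

\begin{proof}
First suppose that there are no supply limits. By Lemma~\ref{lem:comp}(b), we can compute a polynomially bounded integer $m$ such that $2^{-m}\ones$ is feasible. Replace every request $j$ by the pieces $(t_j,2^{-i}q_j,2^{-i}p_j)$, $i\in[m+1]$. This preserves $\Delta$, and every set of pieces corresponds to a vector in $[0,1]^n$.

Let $x^*$ be optimal. The coordinates below $2^{-m-1}$ carry at most half of its profit. For every other coordinate, take the largest piece with $2^{-i}\le x_j^*$. These pieces form a routable set $O$ with $p(O)\ge p^\top x^*/4$. Theorem~\ref{thm:greedy} with $\eps=1$ and $\gamma=2+\lceil\log\Delta\rceil$ yields a vector $x$ with $u_x\le\gamma c$ and $p^\top x=\Omega(p^\top x^*)$. We return the feasible vector $x/\lceil\gamma^{1/r}\rceil$.

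With supply limits, join a new node $s$ to every $s_i$ by a pipe of rational conductance $\kappa_i$, where $a_i/2\le\kappa_ic^{1/r}\le a_i$. If $u_x\le c$ in the extended network, then this pipe carries an amount in $[0,a_i]$, so $x$ is feasible in the original network. Conversely, extend the flow of an optimal solution $x^*$ by sending the injections along the new pipes. Every path of the resulting acyclic flow has $\sum_e\beta_e\ell_e^r\le c':=(1+2^{\lceil r\rceil})\,c$. Hence $O$ is routable for the budget $c'$. We proceed as before in the extended network, apply Theorem~\ref{thm:greedy} with budget $c'$, and divide by $\lceil(\gamma c'/c)^{1/r}\rceil$.
\qed\end{proof}

\section{Monotone Algorithms}\label{sec:mono}

As in~\cite{KPRS}, suppose now that each request belongs to an agent, that $t_j$ and $q_j$ are public, and that $p_j$ is a private positive integer. An algorithm is \emph{monotone} if a served agent remains served after raising their bid. Together with critical payments, a monotone algorithm is a strategyproof mechanism~\cite{Myerson}.

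The pruning step and the choice of the best class may destroy monotonicity. We therefore embed \textsc{Greedy} in an ascending auction; see Algorithm~\ref{alg:mono}. Here \textsc{Greedy} is run with $\gamma=1+\eps$ and in the order of the indices, so it does not look at the bids.

\begin{algorithm}[tb]
$A\leftarrow[n]$,\quad $W\leftarrow\emptyset$,\quad $R\leftarrow0$,\quad $y_j\leftarrow1/\max_iq_i$ for all $j\in[n]$\;
\While{$A\ne W$}{
 $y\leftarrow\min_{j\in A\setminus W}y_j$,\quad $B\leftarrow\{j\in A\setminus W:y_j=y\}$\;
 \eIf{$y\,q(\textsc{Greedy}(B))>2R$}{
   $W\leftarrow\textsc{Greedy}(B)$,\quad $R\leftarrow y\,q(W)$\;
 }{
   $y_j\leftarrow2y$ for all $j\in B$,\quad $A\leftarrow A\setminus\{j\in B:p_j<2yq_j\}$\;
 }
}
\textbf{return} $W$\;
\caption{Ascending auction\label{alg:mono}}
\end{algorithm}

\begin{theorem}\label{thm:mono}
Algorithm~\ref{alg:mono} is a monotone $(\rho,1+\eps)$-approximation algorithm for \eqref{P} with $\rho=\Omega(\eps^{r+2}/(1+\log\Delta))$. Its critical payments are computable in polynomial time.
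\end{theorem}

\begin{proof}
Throughout the run, $W\subseteq A$ and $p_j\ge y_jq_j$ for all $j\in A$. In particular, $R\le p(W)$. Every iteration doubles a price or more than doubles $R$, so the running time is polynomial. Bids are only used to remove agents from $A$. A served agent is never removed, so raising their bid leaves the run unchanged. This proves monotonicity, and binary search finds the payments.

Let $O$ be an optimal set. By Lemma~\ref{lem:large} and \eqref{eq:markov}, there is $\alpha=\Omega(\eps^{r+2})$ with $q(\textsc{Greedy}(B))\ge\alpha\,q(O\cap B)$ for all $B$. Hence the members of $O$ that are removed in one iteration have total profit at most $2y\,q(O\cap B)\le4R/\alpha$.

An agent $j$ can only be removed when $y\le p_j/q_j<2y$. So removals occur for at most $2+\log\Delta$ values of $y$. While $R$ is unchanged, $y$ strictly increases. Finally, the distinct values of $R$ sum to at most twice the last one. For the returned set $W$ we conclude that
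\[
p(O)\le p(W)+\frac{8(2+\log\Delta)}{\alpha}\,p(W),
\]
as claimed.
\qed\end{proof}

\section{Linear Networks and Trees}\label{sec:easy}

In this section we show that the dependence on $\Delta$ disappears if a gas network has no cycles, or if the pipe law is linear. We round the convex relaxation of Klimm et al.~\cite{KPRS}. The guarantee of their rounding deteriorates with the number of constraints, which is $|V|$ here. Lemma~\ref{lem:comp}(c) avoids this loss.

\begin{theorem}\label{thm:easy}
Let $r=1$, or let $r=2$ and $G$ be a tree. For every $\eps\in(0,1]$, \eqref{P} has a randomized $(\eps^2/144,1+\eps)$-approximation algorithm, where the profit guarantee holds in expectation.
\end{theorem}

\begin{proof}
For every node $v$, there is a non-negative positive semi-definite matrix $W^v$ with $u_x(v)=x^\top W^vx$ for all binary $x$. For $r=1$, it is diagonal with entries $u_{\{j\}}(v)$. For trees, $W^v_{ij}=q_iq_j\sum_e\beta_e$, where $e$ ranges over the edges common to the paths from $s$ to $v$, $t_i$, and $t_j$. Let $d^v$ be the diagonal of $W^v$.

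Delete all requests that are infeasible on their own. By convex programming, find $y\in[0,1]^n$ with $y^\top W^vy\le c$ and $(d^v)^\top y\le c$ for all $v$, such that $p^\top y$ is at least half the optimum of \eqref{P}. Put every $j$ into a set $S$ independently with probability $\alpha y_j$, where $\alpha:=\eps^2/36$. Return the set of all $j\in S$ with $u_S(t_j)\le(1+\eps)c$. By Lemma~\ref{lem:comp}(c), its drops are at most $(1+\eps)c$.

We have $\E[u_{S\setminus\{j\}}(t_j)]\le(\alpha^2+\alpha)c\le2\alpha c$. So $u_{S\setminus\{j\}}(t_j)\le4\alpha c$ with probability at least $1/2$, independently of whether $j\in S$. In that case, the triangle inequality for the seminorm defined by $W^{t_j}$ gives $u_S(t_j)\le(1+2\sqrt\alpha)^2c\le(1+\eps)c$. Thus $j$ is returned with probability at least $\alpha y_j/2$.
\qed\end{proof}

\section{Computing with Pipes}\label{sec:compute}

In this section we assume $r>1$ and study the functions that arise by composing junctions. For positive weights $w_i$ with sum $1$, the \emph{mean} $M_w(a)$ of a real vector $a$ is the unique number $z$ with
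\[
\sum_iw_i\,\Phi(z-a_i)=0 .
\]
It is the drop at a node without demand whose neighbors have drops $a_i$, when the conductances are proportional to $w$. We omit $w$ if all weights are equal. If $a$ is binary and its ones have total weight $\omega$, then
\begin{equation}\label{eq:binary}
M_w(a)=\frac{\omega^r}{\omega^r+(1-\omega)^r}.
\end{equation}
This is at most $\omega$ for $\omega\le1/2$, and at least $1/2$ for $\omega\ge1/2$.

A \emph{formula} of depth $0$ is a variable. A formula of depth $d+1$ is the mean, with equal weights, of six formulas of depth $d$. A formula is thus a complete $6$-ary tree whose leaves are labeled with variables. By repeating arguments, we can increase the depth of a formula, and we can form the midpoint of two formulas or the mean of three.

Every mean and every formula $F$ is non-decreasing in each argument and satisfies
\begin{equation}\label{eq:equiv}
F(\theta a+z\ones)=\theta F(a)+z\qquad\text{for all }\theta,z\in\R .
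\end{equation}
Consequently, $\min_ia_i\le F(a)\le\max_ia_i$ and $|F(a)-F(a')|\le\norm{a-a'}_\infty$.

For $r=1$, every formula $g$ in three variables has $g(\chi_1)+g(\chi_2)+g(\chi_3)=1$. The next lemma is the source of all differences between linear and nonlinear networks. By \eqref{eq:equiv}, the formula it provides is within $\eta$ of the majority function on $\{0,1\}^3$.

\begin{lemma}\label{lem:maj}
For every $\eta>0$, there is a formula $g$ in three variables with $g(\chi_i)\le\eta$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
Let $K\subseteq[0,1]^3$ be the closure of the set of all vectors $(g(\chi_1),g(\chi_2),g(\chi_3))$, where $g$ is a formula. We have to show that $0\in K$.

The set $K$ is closed under midpoints and hence convex. It is also closed under taking the coordinatewise mean of three points. It contains $\chi_1,\chi_2,\chi_3$, and therefore their mean $m\ones$, where $m=1/(1+2^r)<1/3$. So $K$ is three-dimensional.

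A full-dimensional closed convex set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \cite[Theorem~18.8]{Rockafellar}. Let $z$ be such a point, with half-space $\{y:\nu^\top y\ge\nu^\top z\}$. It suffices to show that this half-space contains $0$.

By the uniqueness of the hyperplane, the closure of $\bigcup_{\theta>0}\theta(K-z)$ is the half-space $C:=\{y:\nu^\top y\ge0\}$. The sets $\theta(K-z)$ increase with $\theta$, and each is closed under coordinatewise means by \eqref{eq:equiv}. By continuity, $C$ is closed under coordinatewise means as well.

Suppose that no coordinate of $\nu$ vanishes. Define $y^1,y^2,y^3$ by $y^i_i:=2/(3\nu_i)$ and $y^i_k:=-1/(3\nu_k)$ for $k\ne i$. Then $\nu^\top y^i=0$, so these points lie in $C$. By \eqref{eq:equiv}, their mean $\bar y$ has the coordinates $\bar y_k=(m-1/3)/\nu_k$. Thus $\nu^\top\bar y=3m-1<0$, a contradiction.

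Hence $\nu_k=0$ for some $k$. Since $\chi_k\in K$, we get $0=\nu^\top\chi_k\ge\nu^\top z$, as required.
\qed\end{proof}

The proof gives no bound on the size of $g$. We will only use it for a constant $\eta$, so that $g$ is a fixed object. Higher precision is obtained by explicit amplification.

\begin{lemma}\label{lem:dnf}
Fix $\zeta\in(0,1]$. Given an integer $T\ge2$, one can construct, in time polynomial in $T$, a formula $F$ of depth $d=O(\log T)$ in the variables $a_0$ and $a_{l1},a_{l2},a_{l3}$, $l\in[T]$, with the following property. If $a_0=0$ and all other variables lie in $[0,1]$, then
\[
\frac{a^*}{8T^{\zeta}}\le F(a)\le a^*+\frac1T,\qquad\text{where }a^*:=\max_{l\in[T]}\min\{a_{l1},a_{l2},a_{l3}\}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/8]$ with $(1-\eta)^8\ge2^{-\zeta}$, take $g$ from Lemma~\ref{lem:maj}, and let $\ell:=\lceil\log T\rceil+1$. For $a,b,z\ge0$, monotonicity and \eqref{eq:equiv} give
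\begin{align}
g(a,b,0)&\le g(a,a+b,a)\le a+\eta b,\label{eq:up}\\
g(a,b,z)&\ge\min\{a,b\}\,g(1,1,0)\ge(1-\eta)\min\{a,b\}.\label{eq:low}
\end{align}
The same bounds hold for every order of the three arguments. Note that all formulas below take values in $[0,1]$.

\emph{The minimum.} For $i,k\ge1$, let $y_{i,0}:=a$, $y_{0,k}:=b$, and
\[
y_{i,k}:=g(y_{i,k-1},\,y_{i-1,k},\,a_0).
\]
Define $a\wedge b:=y_{\ell,\ell}$, and let $a,b\in[0,1]$. By \eqref{eq:low} and induction, $y_{i,k}\ge(1-\eta)^{i+k}\min\{a,b\}$. By \eqref{eq:up}, $y_{i,k}\le y_{i,k-1}+\eta y_{i-1,k}$. If $a=0$, induction thus gives $y_{i,k}\le2^{i+k}\eta^i$, and so $a\wedge b\le(4\eta)^\ell\le1/(2T)$. The case $b=0$ is symmetric. Lowering the smaller argument to $0$ changes $a\wedge b$ by at most $\min\{a,b\}$. Therefore
\[
(1-\eta)^{2\ell}\min\{a,b\}\le a\wedge b\le\min\{a,b\}+\frac1{2T}.
\]
It follows that $C_l:=(a_{l1}\wedge a_{l2})\wedge a_{l3}$ lies between $(1-\eta)^{4\ell}\min_ia_{li}$ and $\min_ia_{li}+1/T$.

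\emph{The maximum.} For non-empty $I\subseteq[T]$, we define $F_I$ recursively. If $|I|\le2$, it is the average of the $C_l$, $l\in I$. Otherwise, split $I$ into parts $I_1,I_2,I_3$ whose sizes differ by at most one, and let
\[
F_I:=g(F_{I\setminus I_1},F_{I\setminus I_2},F_{I\setminus I_3}).
\]
Since $|I\setminus I_i|\le\frac45|I|$, the recursion for $F:=F_{[T]}$ has depth at most $4\ell$. Every index in $I$ belongs to two of the three sets $I\setminus I_i$. Hence \eqref{eq:low} and induction give
\[
\tfrac12(1-\eta)^{4\ell}\max_lC_l\le F\le\max_lC_l .
\]
The stated bounds follow because $(1-\eta)^{8\ell}\ge2^{-\zeta\ell}\ge T^{-\zeta}/4$. The depth $d$ of $F$ is $O(\ell)$, so $F$ has $6^d=T^{O(1)}$ leaves.
\qed\end{proof}

\section{Approximation Hardness}\label{sec:hard}

In this section we prove the lower bounds. We use the following two results, which hold for every constant $\zeta\in(0,1/4)$.
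\begin{description}
\item[H\aa stad~\cite{Hastad}.] Consider a system of equations $y_{i_1}y_{i_2}y_{i_3}=\pm1$, each in three distinct $\pm1$-variables. It is $\NP$-hard to distinguish whether some assignment satisfies at least a $1-\zeta$ fraction of the equations, or every assignment satisfies at most a $1/2+\zeta$ fraction.
\item[Zuckerman~\cite{Zuckerman}.] It is $\NP$-hard to distinguish whether a graph on $N$ vertices has an independent set of size at least $N^{1-\zeta}$, or none of size at least $N^\zeta$.
\end{description}

Both reductions pass through the same intermediate object. A \emph{test} of length $T$ on $[N]$ is a list of $T$ triples from $[N]^3$. A set $X\subseteq[N]$ \emph{triggers} the test if it contains all entries of one of these triples. A \emph{test system} is an explicit list of tests $i$ of length $T$ with rational probabilities $w_i>0$, such that every element occurs in a random test with probability at most $3T/N$. The system is
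\begin{itemize}
\item \emph{$\alpha$-complete} if some set of size at least $\alpha N$ triggers a random test with probability at most $1/T$;
\item \emph{$\theta$-sound} if every set of size at least $\theta N$ triggers a random test with probability at least $1/2$.
\end{itemize}

We turn a test system into a chain of $L$ stages, each of which offers $N$ requests. If the served requests of a stage trigger many tests, the drop increases in all later stages. Otherwise it hardly changes. The pipes become thinner along the chain, so that later nodes have almost no effect on earlier ones.

Let $r>1$ and $2\le L\le T$. Take $F$ and its depth $d$ from Lemma~\ref{lem:dnf}, and put
\[
\tau:=\frac1{\lceil r2^r\rceil L(d+2)},\qquad
\sigma:=\frac{\tau^{d+2}}{6T\cdot6^d},\qquad
\kappa(k,i,h):=\frac{\sigma^kw_i\tau^h}{3T\cdot6^d}.
\]
The network has \emph{hubs} $z_0=s,z_1,\dots,z_L$, and the budget is $c=6$. Stage $k\in[L]$ is built as follows.
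\begin{enumerate}
\item For every $j\in[N]$, a new exit $t_{kj}$ is joined to $z_{k-1}$ by a pipe of conductance $\sigma^k/N$. It has one request, with quantity $\sigma^k/N$, profit $1/N$, and variable $x_{kj}$.
\item For every test $i$, we add a copy of the tree of $F$. Leaves labeled $a_0$ are identified with $z_{k-1}$. If the $l$-th triple of the test is $(j_1,j_2,j_3)$, then leaves labeled $a_{l1},a_{l2},a_{l3}$ are identified with $t_{kj_1},t_{kj_2},t_{kj_3}$, respectively. An inner node at height $h\in[d]$ is joined to each of its six children by a pipe of conductance $\kappa(k,i,h)$.
\item The hub $z_k$ is joined to the root of copy $i$ by a pipe of conductance $\kappa(k,i,d+1)$, for every test $i$.
\end{enumerate}
The construction takes time polynomial in $N$, $T$, and the size of the test system. The instance has $n=LN$ requests. Its spread is $\sigma^{-(L-1)}$, so that
\begin{equation}\label{eq:spread}
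\log\Delta=O(L\log^2T).
\end{equation}

The pipes by which a node is attached in steps 1--3 are its \emph{feeding pipes}, and their other ends are its \emph{predecessors}. For $x\in[0,1]^n$, we define the \emph{ideal drop} $\bar u$ by $\bar u(s):=0$ and $\bar u(t_{kj}):=\bar u(z_{k-1})+x_{kj}^r$. At every other node, $\bar u$ is the mean of its values at the predecessors, weighted by the conductances of the feeding pipes.

Let $F_{ki}\in[0,1]$ be the value of $F$ for $a_0=0$ and the numbers $x_{kj}^r$ arranged according to test $i$. By \eqref{eq:equiv},
\begin{equation}\label{eq:ideal}
\bar u(z_k)=\bar u(z_{k-1})+\mu_k,\qquad\text{where }\mu_k:=M_w\bigl((F_{ki})_i\bigr)\ge0 .
\end{equation}
Moreover, every node of stage $k$ has ideal drop at most $\bar u(z_{k-1})+1$. We first show that the ideal drop is close to the true one.

\begin{lemma}\label{lem:ideal}
Let $U:=\max_vu_x(v)$. Then $|u_x(v)-\bar u(v)|\le U/2$ for all $v$.
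\end{lemma}

\begin{proof}
For $v\ne s$, let $C_v$ be the total conductance of its feeding pipes. We claim that the other pipes at $v$ have total conductance at most $\tau C_v$.
\begin{itemize}
\item An inner node at height $h$ has one other pipe, of conductance $\tau\kappa(k,i,h)$.
\item An exit of stage $k$ accounts for at most $6^d$ leaves in each test that contains its element. These tests have total probability at most $3T/N$. This gives at most $\tau\sigma^k/N$.
\item The hub $z_k$ has $C_v=\sigma^k\tau^{d+1}/(3T\cdot6^d)$. Its other pipes have total conductance at most $2\sigma^{k+1}=\tau C_v$.
\end{itemize}
Write $u=u_x$. If $U=0$, then $x=0$ and there is nothing to prove. Otherwise, since $0\le u\le U$, flow conservation at $v$ gives
\begin{equation}\label{eq:leak}
\Bigl|\sum_{e=\{v,v'\}\text{ feeding }v}\frac{\kappa_e}{C_v}\,\Phi\bigl(u(v)-u(v')\bigr)-\frac{b_v}{C_v}\Bigr|\le\tau U^{1/r}.
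\end{equation}

Suppose that $v$ is not an exit, so $b_v=0$. As a function of $u(v)\in[0,U]$, the sum in \eqref{eq:leak} has slope at least $U^{1/r-1}/r$. It vanishes at the weighted mean of the values $u(v')$. Hence $u(v)$ is within $r\tau U$ of this mean.

If $v=t_{kj}$, then \eqref{eq:leak} says that $\Phi(u(v)-u(z_{k-1}))$ and $x_{kj}$ differ by at most $\tau U^{1/r}$. Both have absolute value at most $2U^{1/r}$. On this range, $\Phi^{-1}$ has slope at most $r2^{r-1}U^{1-1/r}$. Hence $u(v)$ is within $r2^{r-1}\tau U$ of $u(z_{k-1})+x_{kj}^r$.

So $u$ satisfies the recursion that defines $\bar u$, up to an error of $r2^{r-1}\tau U$ at each node. Means do not increase distances in the maximum norm, and the recursion has depth at most $L(d+2)$. The total error is therefore at most $L(d+2)\,r2^{r-1}\tau U\le U/2$.
\qed\end{proof}

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] If $X\subseteq[N]$ triggers a random test with probability at most $1/T$, then serving $X$ in every stage is feasible. In particular, if the system is $\alpha$-complete, then \eqref{P} has a solution of profit at least $\alpha L$.
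\item[(b)] Let the system be $\theta$-sound, and let $x\in[0,1]^n$ satisfy $u_x\le\gamma c$. Let $\xi_k$ be the $\lceil\theta N\rceil$-th largest of the numbers $x_{kj}$, $j\in[N]$. Then $\sum_k\xi_k^r\le144\gamma T^\zeta$, and
\[
p^\top x\le\theta L+L\bigl(144\gamma T^\zeta/L\bigr)^{1/r}.
\]
If $x$ is binary, then $p^\top x\le\theta L+144\gamma T^\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Lemma~\ref{lem:dnf} gives $F_{ki}\le1/T$ unless $X$ triggers test $i$. By \eqref{eq:binary} and \eqref{eq:equiv}, $\mu_k\le2/T$. Since $L\le T$, we get $\bar u\le3$ from \eqref{eq:ideal}. Lemma~\ref{lem:ideal} yields $U\le3+U/2$, that is, $U\le6$.

For (b), the set $\{j:x_{kj}\ge\xi_k\}$ triggers tests of total probability at least $1/2$. For these tests, $F_{ki}\ge\xi_k^r/(8T^\zeta)$ by Lemma~\ref{lem:dnf}. Hence $\mu_k\ge\xi_k^r/(16T^\zeta)$ by \eqref{eq:binary}. On the other hand, Lemma~\ref{lem:ideal} gives
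\[
\sum_{k=1}^L\mu_k=\bar u(z_L)\le\tfrac32U\le9\gamma .
\]
This proves the first bound. In stage $k$, fewer than $\theta N$ variables exceed $\xi_k$. Thus $p^\top x\le\theta L+\sum_k\xi_k$. The remaining bounds follow from H\"older's inequality and, for binary $x$, from $\xi_k=\xi_k^r$.
\qed\end{proof}

\begin{remark}
Lemma~\ref{lem:gap} shows, without any complexity assumption, how far $(D)$ is from being convex. Take $N=2$, $L=T$, and a single test consisting of copies of the triple $(1,2,2)$. Serving element $1$ in every stage is feasible, and so is serving element $2$. The system is $1$-sound. By (b), the midpoint of these two feasible solutions exceeds the budget by a factor $\Omega(n^{1-\zeta})$.
\end{remark}

To keep the spread constant, we need test systems of constant length.

\begin{lemma}\label{lem:tests}
Fix an integer $L\ge2$ and let $T:=1000L^4$. It is $\NP$-hard to distinguish whether a test system of length $T$ is $(1/8)$-complete or $(1/L)$-sound.
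\end{lemma}

\begin{proof}
We apply H\aa stad's theorem with the constant $1/T^2$. Let there be $m$ equations, let $b_e\in\{\pm1\}$ be the right-hand side of equation $e$, and let variable $i$ occur in $m_i\ge1$ equations. The elements are the $N:=8m$ pairs consisting of an equation and an arbitrary assignment to its three variables. For $y\in\{\pm1\}$, let $Y(i,y)$ be the set of the $4m_i$ elements that assign $y$ to variable $i$.

A random triple is drawn as follows. Choose an equation $e$ uniformly, say with variables $i_1,i_2,i_3$. Choose $(y_1,y_2,y_3)$ uniformly among the four assignments that \emph{violate} $e$. Then choose the $h$-th entry uniformly from $Y(i_h,y_h)$, independently for $h=1,2,3$. A test consists of $T$ independent triples. There are at most $N^{3T}$ tests, and their probabilities can be computed in polynomial time.

Each sign $y_h$ is uniform. So for a given element, each of its three variables $i$ contributes $\frac{m_i}{m}\cdot\frac12\cdot\frac1{4m_i}=\frac1N$ to its expected number of occurrences in a triple. The element thus occurs in a test with probability at most $3T/N$.

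Suppose that an assignment violates at most a $1/T^2$ fraction of the equations. Let $X$ consist of the $N/8$ elements that agree with it. A triple can only lie in $X$ if the assignment violates $e$. Hence $X$ triggers a test with probability at most $1/T$.

Now suppose that no assignment satisfies more than a $1/2+1/T^2$ fraction, and let $|X|\ge N/L$. Write the fraction of $Y(i,y)$ that lies in $X$ as $A_i+yB_i$, where $A_i\in[0,1]$ and $B_i\in[-1,1]$. The signs $y_1,y_2,y_3$ are pairwise independent and have product $-b_e$. So a random triple lies in $X$ with probability
\begin{equation}\label{eq:fourier}
\E_e\bigl[A_{i_1}A_{i_2}A_{i_3}\bigr]-\E_e\bigl[b_eB_{i_1}B_{i_2}B_{i_3}\bigr].
\end{equation}
Assign independent random signs with expectations $B_i$ to the variables. The expected fraction of satisfied equations is $\frac12+\frac12\E_e[b_eB_{i_1}B_{i_2}B_{i_3}]$. Hence the second expectation in \eqref{eq:fourier} is at most $2/T^2$.

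To bound the first, call variable $i$ \emph{poor} if $A_i<1/(6L)$. Exactly $8m_iA_i$ elements of $X$ involve variable $i$, and $\sum_im_i=3m$. So at most $N/(2L)$ elements of $X$ involve a poor variable. The remaining ones belong to at least $m/(2L)$ equations without poor variables. The first expectation is thus at least $1/(2L\cdot(6L)^3)\ge2/T$.

Therefore \eqref{eq:fourier} is at least $1/T$, and $X$ triggers a test with probability at least $1-(1-1/T)^T\ge1/2$.
\qed\end{proof}

We can now show that Theorems~\ref{thm:greedy}--\ref{thm:mono} are essentially optimal.

\begin{theorem}\label{thm:hard}
Let $r>1$ and $\eps\in(0,1)$, and assume $\mathsf P\ne\NP$. For every sufficiently large constant $\Delta$, the following holds on instances of spread at most $\Delta$.
\begin{enumerate}
\item[(a)] For no $\gamma\ge1$ does \eqref{P} have a $\bigl(\gamma(\log\Delta)^{-1+\eps},\gamma\bigr)$-approximation algorithm.
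\item[(b)] Problem $(D)$ has no $(\log\Delta)^{-1/r+\eps}$-approximation algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta:=\eps/6$, $L:=\lceil(\log\Delta)^{1-\zeta}\rceil$, and $T:=1000L^4$. Build the network for a test system from Lemma~\ref{lem:tests}. By \eqref{eq:spread}, its spread is at most $\Delta$ once $\Delta$ is large. Note that $T^\zeta/L=O((\log\Delta)^{-1+5\zeta})$.

If the system is $(1/8)$-complete, both problems have optimum at least $L/8$ by Lemma~\ref{lem:gap}(a). An algorithm with ratio $\rho$ then returns profit at least $\rho L/8$.

If the system is $(1/L)$-sound, Lemma~\ref{lem:gap}(b) applies. Every binary $x$ with $u_x\le\gamma c$ has profit $O(\gamma L(\log\Delta)^{-1+5\zeta})$, and every feasible solution of $(D)$ has profit $O(L(\log\Delta)^{-1/r+5\zeta})$. For the stated ratios and large $\Delta$, these bounds are smaller than $\rho L/8$. Either algorithm would therefore distinguish the two cases.
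\qed\end{proof}

If the spread is unrestricted, the gap becomes polynomial.

\begin{theorem}\label{thm:poly}
Let $r>1$ and $\eps\in(0,1)$, and let $\gamma=\gamma(n)\ge1$ be computable in time polynomial in $n$. Unless $\mathsf P=\NP$, problem \eqref{P} has no $(\gamma n^{-1/2+\eps},\gamma)$-approximation algorithm, and $(D)$ has no $n^{-1/(2r)+\eps}$-approximation algorithm.
\end{theorem}

\begin{proof}
Apply Zuckerman's theorem with $\zeta:=\eps/6$. Given a graph on $[N]$ with at least one edge, let $T:=N^2$ and $L:=N$, so that $n=N^2$. We use a single test, which lists the triple $(j,j',j')$ for every edge $\{j,j'\}$, with repetitions to reach length $T$. A set triggers this test if and only if it is not independent. So the system is $N^{-\zeta}$-complete in one case and $N^{\zeta-1}$-sound in the other.

By Lemma~\ref{lem:gap}, the optimum is at least $N^{1-\zeta}$ in the first case. In the second, every binary $x$ with $u_x\le\gamma c$ has profit $O(\gamma N^{2\zeta})$, and every feasible solution of $(D)$ has profit $O(N^{1-1/r+2\zeta})$. The resulting ratios are $O(\gamma N^{-1+3\zeta})$ and $O(N^{-1/r+3\zeta})$. For large $N$, they are smaller than the stated ones.
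\qed\end{proof}

It remains to justify the tolerance in our algorithms for \eqref{P}.

\begin{proposition}\label{prop:exact}
Let $r\ge1$ and $\eps>0$. Unless $\mathsf P=\NP$, \eqref{P} has no $n^{-1+\eps}$-approximation algorithm, even if $\Delta=1$.
\end{proposition}

\begin{proof}
Given a graph on $n$ vertices, give its edges the conductance $\tau:=1/(2n^2)$. Join every vertex to a new node $s$ by a pipe of conductance $1$, and let $c:=1$. Vertex $v$ has one request, with $p_v=q_v:=1+\tau(\deg v-1/2)\in[1/2,3/2]$, where $\deg v$ is its degree in the given graph.

Suppose that a feasible set $S$ contains adjacent vertices $v,w$, say with $u_S(v)\le u_S(w)$. Then the inflow at $v$ is at most $1+\tau(\deg v-1)<q_v$, a contradiction.

Conversely, let $S$ be independent. Let $u'$ be $0$ at $s$, $1$ on $S$, and $1/(2n)$ elsewhere. Since $\Phi(y)\ge y$ on $[0,1]$, we have $\inn_{u'}(v)\ge1+\tau(1-\frac1{2n})\deg v\ge q_v$ for $v\in S$. At all other vertices, $\inn_{u'}(v)\ge\frac1{2n}-\tau n=0$. Lemma~\ref{lem:comp}(a) gives $u_S\le u'\le1$.

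The feasible sets are thus exactly the independent sets, and Zuckerman's theorem completes the proof.
\qed\end{proof}

\end{document}
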